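# Hierarchical Persuasion with Two Actions: Veto and Dilution

Claude

*Autonomous unpublished manuscript*

A sender tries to influence a binary decision through a chain of intermediaries, each of whom commits to a garbling of what she hears. Mahzoon (2022) showed that a few pivotal agents determine the equilibrium outcome when the state is binary, and also when it is uniform and payoff differences are affine. We give a short proof of both characterizations, under his assumptions of generic preferences and his tie-breaking rules. An intermediary has only two relevant deviations: she can veto a recommendation or dilute it. This puts all incentive constraints in closed form, and both results are read off from one formula. With affine payoff differences and ties broken toward more information, the formula holds for every prior on $[0,1]$.

## 1 Introduction

Suppose a president will keep a project running unless a report persuades him to stop it. The report is written at the bottom of the organization, and each manager above its author may blur it before sending it on. Which reports survive the trip? Why should only a few of the managers matter?

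Mahzoon (2022) answers these questions in a model of hierarchical Bayesian persuasion. His main result characterizes the equilibrium outcome of a binary decision in terms of pivotal players. It covers a binary state (his Propositions 4 and 5) and a uniform state with affine payoff differences (his Proposition 6). His proof starts with a revelation principle. It then signs the derivatives of expected utility for six kinds of players and solves the binary-state game by cases. Four more lemmas extend the solution to the uniform state by tracking how the first player's experiment changes the types of the others.

We replace these steps with one lemma. Consider a report that recommends either stopping or continuing. A manager who is hurt by the recommendation to stop will *veto* it by sending nothing. A manager who would like to stop even after the recommendation to continue will *dilute* the report by recommending a stop slightly more often. Dilution fails exactly when somebody above her is already on the verge of a veto. Lemma 1 shows that no other deviation needs to be checked.

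The reports that survive form a rectangle and a line segment, described by three numbers (Proposition 1). The first player picks her favorite feasible point in this set. This gives the binary-state result (Proposition 2) and the uniform result (Proposition 3) independently of each other, and no result of the original paper is used.

Throughout, payoff differences are affine, indifference points are generic, and an indifferent receiver sides with the last player. The main argument also has indifferent players choose more information. Mahzoon states the binary-state result without this last rule, and Appendix B proves it in that form. We do not revisit his results for more than two actions or his efficiency corollaries.

**Related Literature.** We use the framework of Kamenica and Gentzkow (2011), including the standard device of replacing a signal by the action it induces. The model, the player types and the statements of Propositions 2 and 3 are due to Mahzoon (2022). Both of our deviations also appear in his case analysis, and the quadratic that ends the proof of Proposition 3 is his. Our contribution is the direct proof that these two deviations suffice, whatever the prior. We know of no other proof of his characterization.

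Mahzoon (2022) and Arieli, Babichenko and Sandomirskiy (2022) independently describe the outcomes that pass through a chain by a backward recursion, with one optimization problem per intermediary. Our sets $\Gamma_k$ are explicit two-action counterparts of theirs, and our tie-breaking rule for intermediaries is phrased as in the latter paper. The idea of restricting attention to signals that later movers leave unchanged appears earlier in Lipnowski, Mathevet and Wei (2020), where one agent may discard information, and in Li and Norman (2021), where senders may add it.

Sections 2 and 3 describe the game and its equilibria. Section 4 proves the lemma, Section 5 derives the two characterizations, and Section 6 concludes. The appendices deal with existence and tie-breaking.

## 2 Model

A state $\omega\in[0,1]$ is drawn from a common prior with mean $m$. The *agents* are players $1,\dots,n$ (she) and a receiver $R=n+1$ (he).

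The players move in order. Player $i$ sees the experiments chosen before her, but not their realizations. She commits to an experiment that maps $s_{i-1}$ to a random signal $s_i$ in a finite set of her choice, where $s_0=\omega$. The receiver sees all the experiments and $s_n$, and takes an action $a\in\{0,1\}$.

Agent $i$ maximizes the expectation of $u_i(\omega,a)$. Her gain from action 0,
$$g_i(\omega)=u_i(\omega,0)-u_i(\omega,1),$$
is assumed to be affine. This is no restriction when the state is binary. The zero $\omega_i$ of $g_i$, if there is one, is her *threshold*. As in Mahzoon (2022), preferences are generic: no $g_i$ vanishes identically, and the thresholds differ from each other and from $0$, $m$ and $1$.

If $\omega_i\in(0,1)$, agent $i$ is a *conformist* when $g_i$ is decreasing and a *contrarian* when it is increasing. Otherwise she is a *0-extremist* ($g_i>0$ on $[0,1]$) or a *1-extremist* ($g_i<0$ on $[0,1]$).

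An extremist receiver ignores all information, so we assume he is not one. Name the actions so that he takes action 1 at the prior, and replace $\omega$ by $1-\omega$ if necessary. Then, without loss of generality,
$$\text{the receiver is a conformist with } 0<\omega_R<m .$$

## 3 Equilibrium

We use Mahzoon's definition of subgame perfect equilibrium. A strategy of player $i\ge2$ assigns an experiment to each *aggregate experiment*, that is, to each possible law of $s_{i-1}$ given $\omega$. Every such choice, and the choice of player 1, must be optimal given later play.

**Assumption 1**: An indifferent receiver takes the action that player $n$ prefers.

**Assumption 2**: Players break ties toward more information. We need only two instances of this rule. A player $i\geq 2$ *forwards* her signal, up to Blackwell equivalence, whenever that is optimal. Player 1 induces an informative outcome whenever one is optimal.

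If action 0 is never taken, we have the *no-information outcome* $\varnothing$. Otherwise the outcome is *informative*, and the receiver's optimality gives $q=\mathbb E[\omega\mid a=0]\le\omega_R<m$. Hence action 1 is also taken, and $r=\mathbb E[\omega\mid a=1]>m$. We identify the outcome with $(q,r)$. The probability of action 0 and the payoff of agent $i$, measured relative to $\varnothing$, are
$$\lambda=\frac{r-m}{r-q},\qquad U_i=\lambda\, g_i(q). \tag{1}$$
Note that $\lambda$ is strictly increasing in $r$.

A *pair* is any $(q,r)$ with $0\le q<m<r\le1$. An agent *holds* or *sends* $(q,r)$ if the posterior mean given her incoming or outgoing signal takes exactly these two values. The value $q$ then has probability $\lambda$. The *feasible* outcomes are $\varnothing$ and the pairs that player 1 can send.

We use three elementary facts, none of which needs Assumption 2.

* **Veto.** In a subgame starting with agent $k$, every agent $i\ge k$ obtains $U_i\ge0$. A player can secure $\varnothing$ by sending a constant signal, and the receiver can always take action 1.

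* **Simulation.** A player can send any informative outcome that she can induce. She runs the later experiments and the receiver's rule herself and announces the resulting action.

* **Payoffs after a pair.** Suppose agent $k$ holds $(q,r)$. However play continues, the action is independent of $\omega$ given her signal. So for every agent $i$,
$$U_i=x\,g_i(q)+y\,g_i(r),\qquad 0\le x\le\lambda,\quad y\ge0. \tag{2}$$
Here $x$ is the probability that her posterior mean is $q$ and action 0 is taken, and $y$ is the corresponding probability for $r$.

## 4 Incentive Compatibility Constraints in Closed Form

For $k\le n$, let $\Gamma_k$ consist of $\varnothing$ and the pairs $(q,r)$ such that, for every agent $i\ge k$,
$$g_i(q)\ge0, \tag{IC1}$$
$$g_i(r)>0\ \Longrightarrow\ q=\omega_j\ \text{ for some conformist } j>i. \tag{IC2}$$

Let $\Gamma_{n+1}$ consist of $\varnothing$ and the pairs for which the receiver takes action 0 at $q$. By Assumption 1, this means that either $q<\omega_R$, or $q=\omega_R$ and $g_n(q)>0$. Since $g_n(\omega_R)\neq 0$, we have $\Gamma_1\subseteq\dots\subseteq\Gamma_{n+1}$.

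**Lemma 1. (Veto and Dilution)** Under Assumptions 1 and 2, in every equilibrium:

a. if agent $k\ge2$ holds a pair in $\Gamma_k$, that pair is the outcome;

b. the outcome of every subgame starting with agent $k$ lies in $\Gamma_k$.

*A report survives when nobody wants to veto it and everybody who wants to dilute it has an indifferent conformist above her.*

**Proof**: Both parts are immediate for $k=n+1$, so let $k\le n$.

(a) We use backward induction. Forwarding $(q,r)$ makes it the outcome and pays player $k$ the amount $\lambda g_k(q)$. Any other choice pays $xg_k(q)+yg_k(r)$ by (2), and the first term is at most $\lambda g_k(q)$ by (IC1).

If $g_k(r)\le0$, the second term is at most zero. If $g_k(r)>0$, take $j$ from (IC2). Agent $j$ obtains $yg_j(r)$ with $g_j(r)<0$, so $j$'s veto forces $y=0$. In both cases forwarding is optimal, and player $k$ forwards by Assumption 2.

(b) Let the outcome be $(q,r)$. The veto gives (IC1). It suffices to check (IC2) for the last player $i\ge k$ with $g_i(r)>0$, if there is one. Every agent $j>i$ has $g_j(q)\ge0\ge g_j(r)$, and so is a conformist with $q\le\omega_j\le r$.

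Suppose (IC2) fails, so that $q<\omega_j$ for all $j>i$. Let player $i$ simulate the outcome and change the message 1 to 0 with a small probability $\varepsilon$. She then sends a pair $(q',r)$ with $q'<\omega_j\le r$ for all $j>i$. This pair lies in $\Gamma_{i+1}$, so by (a) it becomes the outcome. Her payoff rises by $\varepsilon(1-\lambda)g_i(r)>0$, a contradiction. $\blacksquare$

Let the *pivotal agent* $P$ be the conformist with the lowest threshold, possibly the receiver, and put $h=\omega_P$. Call the hierarchy *blocked* if it contains a 1-extremist or a contrarian with $\omega_i>h$. Set $t_i=\omega_i$ for conformists and $t_i=\infty$ for all other agents, and define
$$b=\max_i t_i,\qquad b_P=\max_{i\ge P}t_i .$$

**Proposition 1. (Arbitrary Prior)** Under Assumptions 1 and 2, an equilibrium exists. If the hierarchy is blocked, every equilibrium has outcome $\varnothing$. Otherwise, every equilibrium outcome maximizes $U_1$ over the feasible elements of
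$$\Gamma_1=\{\varnothing\}\ \cup\ \{(q,r): q\le h,\ r\ge b\}\ \cup\ \{(h,r): r\ge b_P\}. \tag{3}$$

*However long an unblocked hierarchy is, it constrains the first player only through $h$, $b$ and $b_P$.*

**Proof**: Existence is a compactness argument, given in Appendix A. The outcome lies in $\Gamma_1$ by Lemma 1(b), and player 1 can attain every feasible element of $\Gamma_1\subseteq\Gamma_2$ by Lemma 1(a). It remains to compute $\Gamma_1$.

Condition (IC1) for $P$ says $q\le h$. In a blocked hierarchy some $g_i$ is negative on $[0,h]$, so $\Gamma_1=\{\varnothing\}$.

In an unblocked hierarchy every non-conformist has $g_i>0$ on $[h,1]$. Hence $g_i(h)>0$ for all $i\ne P$, and $g_i(r)\le0$ is equivalent to $r\ge t_i$.

* If $q<h$, no conformist has threshold $q$, so (IC2) says $r\ge b$. All agents are then conformists, and (IC1) holds.
* If $q=h$, then (IC1) holds. Condition (IC2) exempts exactly the players before $P$, so it says $r\ge b_P$. $\blacksquare$

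## 5 The Pivotal Players

### 5.1 Binary-State Games

Let the state be 0 or 1, so that posterior means are posterior beliefs. If there are non-conformists, let $E$ be the last one.

**Proposition 2. (Binary State)** Under Assumption 1, an equilibrium exists, and all equilibria have the same outcome. It is $\varnothing$ if the hierarchy is blocked. Otherwise, it is

a. $(0,1)$, full information, if all players are conformists;

b. $\varnothing$ if there are non-conformists and $P<E$;

c. $(h,1)$ if there are non-conformists and $P>E$.

*When non-conformists are present in an unblocked hierarchy, the position of the pivotal agent decides whether anything is learned, and her threshold decides how much.*

This is Mahzoon's Proposition 4, with $P=A^*$ and $E=E^*$. Undoing the relabeling in Section 2 gives his Proposition 5.

**Proof**: We impose Assumption 2 here and remove it in Appendix B. With two states, every finite distribution of posteriors with mean $m$ is induced by some experiment (Kamenica and Gentzkow, 2011). So every pair is feasible. Proposition 1 gives existence and the blocked case, and the rest follows from (3).

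(a) Here $b<1$, so $(0,1)\in\Gamma_1$. It is the only outcome that gives player 1 her preferred action in both states.

(b) Here $b=b_P=\infty$, so $\Gamma_1=\{\varnothing\}$.

(c) Here $b=\infty$ and $b_P<1$, so the pairs in $\Gamma_1$ are the $(h,r)$ with $r\ge b_P$. Since $P\ne1$, we have $g_1(h)>0$. By (1), $U_1$ is positive and strictly increasing in $r$, so $r=1$. $\blacksquare$

The value of a vice president, which is Mahzoon's main application, follows at once.

**Corollary 1**: In the setting of Proposition 2, suppose the hierarchy is unblocked and contains a non-conformist. Let $d$ be the largest threshold of a contrarian, or $0$ if there is none. Appending a conformist with threshold $v\in(d,h)$ as the last player changes the outcome to $(v,1)$. The receiver strictly gains, and he gains more the lower $v$ is.

**Proof**: The new player is pivotal, and Proposition 2(c) applies. By (1), the receiver's payoff is a positive multiple of $(\omega_R-v)/(1-v)$, which is positive and strictly decreasing in $v$. His earlier payoff was either zero or the value of this expression at $v=h$. $\blacksquare$

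### 5.2 Games with a Uniform State

**Proposition 3. (Uniform State)** Let the prior be uniform on $[0,1]$, and let Assumptions 1 and 2 hold. If the hierarchy is blocked or $b_P>h+\frac12$, the equilibrium outcome is $\varnothing$. Otherwise it is $(q^*,q^*+\frac12)$, where
$$q^*=\begin{cases} h & \text{if some player is not a conformist,}\\[2pt] \min\left\{h,\ \max\left(b-\tfrac12,\ \tfrac12\omega_1\right)\right\} & \text{if all players are conformists.}\end{cases}$$

*If the receiver learns anything, he learns whether the state is below $2q^*$.*

**Proof**: Given a message of probability $\lambda$, the mean of the state is at least $\lambda/2$. Equality holds exactly when the message is sent on $[0,\lambda]$, up to a null set. Since $\frac12-q=(1-\lambda)(r-q)$, the bound $q\ge\lambda/2$ is equivalent to $r\le q+\frac12$. So every feasible pair has $r\le q+\frac12$, and each pair $(q,q+\frac12)$ is feasible, with $\lambda=2q$.

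Proposition 1 settles the blocked case. Otherwise, the feasible pairs in (3) have $r\le h+\frac12$, and there are three possibilities.

* If $h+\frac12<b_P$, there is no such pair, and the outcome is $\varnothing$.

* If $b_P\le h+\frac12<b$, all such pairs have $q=h$. Also $P\ne1$, because $b_P\ne b$. So $U_1$ is positive and strictly increasing in $r$, and the outcome is $(h,h+\frac12)$. This agrees with $q^*=h$.

* If $b\le h+\frac12$, all agents are conformists. Raising $r$ to $q+\frac12$ keeps a feasible pair in $\Gamma_1$ and weakly raises $U_1$, strictly if $U_1>0$. The pairs $(q,q+\frac12)$ in $\Gamma_1$ are those with $b-\frac12\le q\le h$. On them, $U_1$ is a positive multiple of $q(\omega_1-q)$, which is uniquely maximized at $q^*$. If $q^*<\omega_1$, the maximum is positive and we are done. Otherwise $q^*=h=\omega_1$, so $P=1$ and $b_P=b=h+\frac12$. Then $(h,h+\frac12)$ is the only feasible pair in $\Gamma_1$, and Assumption 2 selects it over $\varnothing$. $\blacksquare$

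To recover Mahzoon's Proposition 6, note that he assumes the corresponding binary-state game has an informative outcome. By Proposition 2, this means that the hierarchy is unblocked and $b_P<\infty$. His $\omega_{B^*_P}$ is then $\max(b_P,\frac12)$, so his condition $\omega_{B_P^*}-\omega_P\le\frac12$ is our $b_P\le h+\frac12$.

When all players are conformists, his $\omega_{B^*}$ is $\max(\frac12,\omega_2,\dots,\omega_n)$. It can replace $b$ in the formula for $q^*$, because $\frac12\omega_1$ exceeds both $0$ and $\omega_1-\frac12$. The formula gives $q^*=h$ in his cases a and b, and his expression in case c. His additional assumption $u_1(\omega,0)=0$ is not needed.

## 6 Conclusion

With two actions, generic affine payoff differences and ties broken toward information, a chain of intermediaries constrains the sender only through vetoes and dilutions. The resulting constraints compare two posterior means with the agents' thresholds, which is why only the extreme thresholds matter. Beyond its mean, the prior enters only through the set of feasible pairs.

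## Appendix A: Existence

We construct the strategies backward. Suppose the players after $k$ have optimal strategies that satisfy Assumption 2. Lemma 1 applies to their subgames. Together with simulation, it shows that player $k$ can induce exactly $\varnothing$ and those pairs in $\Gamma_{k+1}$ that she can send.

Represent a pair by the point $(\lambda,\lambda q)$ and $\varnothing$ by the origin, so that $U_k$ is linear. Player $k$ can send a pair exactly when its point equals $(\mathbb E[\phi],\mathbb E[\phi\,\omega])$ for some $[0,1]$-valued function $\phi$ of $s_{k-1}$. These points form a compact set, since the set of such $\phi$ is weakly compact in $L^2$.

For $k<n$, the set $\Gamma_{k+1}$ is also compact. It consists of the origin and the continuous image of those $(q,r)\in[0,\omega_R]\times[m,1]$ that satisfy the closed conditions (IC1) and (IC2). Points with $r=m$ map to the origin. For $k=n$, the same holds once we add the pairs with $q=\omega_R$, if they are missing. In that case they give $U_n<0$ and do not affect the maximum.

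So player $k$ has a best choice at every aggregate experiment. Let her select one in accordance with Assumption 2. $\blacksquare$

## Appendix B: Binary-State Games without Assumption 2

Here the state is binary and only Assumption 1 holds. The next lemma replaces Lemma 1(a). Most of its proof concerns a player who is exactly indifferent at the high posterior, a tie that the original proof does not examine.

**Lemma 2**: Suppose agent $k\ge2$ holds $(q,r)$ and every agent $j\ge k$ is a conformist with $q<\omega_j\le r$.

a. If $\omega_j<r$ for all $j\geq k$, the outcome is $(q,r)$.

b. In any case, $x=\lambda$ in (2).

**Proof**: Consider a player who holds $(q,r)$ and whose threshold lies strictly between $q$ and $r$. By (2), her unique best result is $(x,y)=(\lambda,0)$. So the outcome is $(q,r)$ whenever she can attain it. Since she can forward, backward induction proves (a).

For (b), let $j\ge k$ be the unique player with $\omega_j=r$. If $j=k$, her payoff is $xg_j(q)$, and by (a) forwarding secures $\lambda g_j(q)$. Hence $x=\lambda$. If $j>k$, the same induction applies once we show that player $j-1$ can attain $(q,r)$ whenever she holds it.

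Consider the subgame in which player $j-1$ instead has posterior $q$ with probability $\lambda$, and posteriors $r\pm\delta$ with probability $(1-\lambda)/2$ each. Take $\delta>0$ with $\omega_{j-1}<r-\delta$ and $r+\delta<1$. Her ideal is that action 0 be taken exactly at $q$. She can pool a small part of $r-\delta$ with $q$, and the rest with $r+\delta$. This sends pairs arbitrarily close to $(q,r)$ whose high posterior exceeds $r$, and by (a) they become the outcome. Her equilibrium choice must therefore achieve her ideal. Let $\pi$ be the aggregate experiment that this choice hands to player $j$.

Each realization of $\pi$ either has posterior $q$ and leads surely to action 0, or leads surely to action 1. The posteriors of the second kind average $r$. Suppose one of them is some $z<r$. Player $j$ could then simulate the outcome and move a small part of that realization to the message 0. The resulting pair would be the outcome by (a), and she would gain because $g_j(z)>0$. So $\pi$ has only the posteriors $q$ and $r$.

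With two states, a player who holds $(q,r)$ can reproduce $\pi$. She draws a realization of $\pi$ conditional on its posterior being equal to her own. Later strategies depend only on the aggregate experiment, so player $j-1$ thereby attains $(q,r)$. $\blacksquare$

**Proof of Proposition 2 without Assumption 2**: Existence is already proved. The proof of Lemma 1(b) used Lemma 1(a) only to evaluate the deviation to $(q',r)$. By Lemma 2(b), formula (2) and $g_i(r)>0$, that deviation pays at least as much as before. So Lemma 1(b) still holds. The computation of $\Gamma_1$ did not use Assumption 2, so the blocked case and case (b) follow.

In case (a), Lemma 2(a) lets player 1 attain her unique best outcome $(0,1)$.

In case (c), let $k\le E$. Every pair in $\Gamma_k$ has $q=h$, by (IC1) for $P$ and (IC2) for $E$. Since $g_k(h)>0$, player $k$ strictly prefers $(h,1)$ to every other element of $\Gamma_k$. If player $E$ knows the state, Lemma 2(a) lets her attain $(h-\varepsilon,1)$ for every small $\varepsilon>0$. Her equilibrium payoff is thus at least that of $(h,1)$, so the outcome is $(h,1)$. Each earlier player who knows the state can reveal it, and backward induction gives the same outcome down to player 1. $\blacksquare$

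## Appendix C: Why the Tie Needs an Argument

All deviations in Sections 4 and 5 use at most two signals. So under Assumption 2, our results also hold when players are restricted to two signals. Lemma 2, however, uses a subgame with three signals. If we both restrict players to two signals and drop Assumption 2, the uniqueness in Proposition 2 is false.

Take a binary state with $m=\frac12$. Let $n=4$ and $g_i(\omega)=\omega_i-\omega$, where
$$(\omega_1,\omega_2,\omega_3,\omega_4,\omega_R)=(0.1,\ 2,\ 0.2,\ 0.8,\ 0.4).$$
Here $P=1<E=2$, so Proposition 2 gives $\varnothing$. Let each intermediary forward the pair $\tau=(0,0.8)$. When holding any other pair $(q,r)$, they act as follows.

* If $q\le0.4$, player 4 forwards when $r>0.8$ and sends $(0.4,r)$ when $r\le0.8$.
* If $q\le0.2$ and $r>0.8$, player 3 forwards.
* If $q\le0.2$ and $r>0.8$, player 2 sends $(0.2,r)$.

In all remaining cases they send a constant signal.

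Player 4's strategy is optimal by (2); at $r=0.8$ she is indifferent about diluting. Player 3 forwards only when this maximizes (2), and otherwise she cannot earn more than zero. When $q\le0.2$ and $r>0.8$, player 2 dilutes as far as player 3's veto permits. In her other cases, every choice leads to $\varnothing$ except forwarding $\tau$, which gives her a positive payoff.

Player 1 therefore chooses among $\varnothing$, the pairs $(0.2,r)$ with $r>0.8$, and $\tau$. Only $\tau$ gives her a positive payoff, so $\tau$ is an equilibrium outcome of the restricted game.

## References

Arieli, I., Y. Babichenko and F. Sandomirskiy (2022). Bayesian persuasion with mediators. arXiv:2203.04285.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101(6), 2590–2615.

Li, F. and P. Norman (2021). Sequential persuasion. *Theoretical Economics* 16(2), 639–675.

Lipnowski, E., L. Mathevet and D. Wei (2020). Attention management. *American Economic Review: Insights* 2(1), 17–32.

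Mahzoon, M. (2022). Hierarchical Bayesian persuasion: Importance of vice presidents. arXiv:2204.05304.
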